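# Exponentiated Gradient under Interpolation: An Exponential Gap Between Sampling With and Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exponentiated gradient (EG) on a sum of $n$ possibly non-convex functions with a common minimizer. Each function is $L$-smooth relative to negative entropy, and their average is $\mu$-strongly convex relative to it. With $\kappa=L/\mu$, D'Orazio, Loizou, Laradji and Mitliagkas showed that independent sampling reaches Kullback–Leibler error $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps in fixed dimension. We show that no comparable guarantee holds without replacement.

For $n\ge2$, $\kappa\ge Cn$ and small $\varepsilon$, we construct a problem with five coordinates on which the iterates of EG, started from the uniform distribution, need $(1/\varepsilon)^{\Omega(\kappa^2/n)}$ epochs. This holds for every order of the data and all stepsizes at most $1/L$ that are constant within each epoch. Every constant stepsize in $(0,1/L]$ diverges on some such problem. We also prove that $n(d/\varepsilon)^{O(\kappa^2)}$ epochs suffice in dimension $d$, so the exponent has the right order when $n$ is fixed and $d=5$.

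## 1 Introduction

Our subject is the finite-sum problem on the probability simplex,

$$\min_{x\in\Delta_d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The usual form of stochastic mirror descent (SMD) for (1) is EG (Kivinen & Warmuth, 1997), whose mirror map is the negative entropy $\psi$.

D'Orazio et al. (2021, Theorem 1) proved that SMD converges linearly under three conditions: the $f_i$ are smooth relative to $\psi$, their average is strongly convex relative to $\psi$, and they share a minimizer over the constraint set. Their theorem covers EG, allows every stepsize up to $1/L$, and does not require the $f_i$ to be convex. It does require independently sampled indices.

Implementations usually shuffle the data instead, and use each index once per epoch. In the unconstrained Euclidean version of the problem, this change costs at most a polynomial factor in $n$ and $\kappa$ (Fan et al., 2023). One might therefore expect the theorem to extend to shuffled data after a moderate reduction of the stepsize. We show that it does not, and we determine the guarantee that takes its place.

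### 1.1 Main Contributions

Throughout, EG starts from the uniform distribution, and its stepsize is at most $1/L$ and may change only between epochs. The lower bounds assume $n\ge2$ and $\kappa\ge Cn$ for an absolute constant $C$.

- **An exponential lower bound for every order.** For each small $\varepsilon$, one problem with $d=5$ forces $(1/\varepsilon)^{\Omega(\kappa^2/n)}$ epochs before any iterate has Kullback–Leibler error $\varepsilon$ (Theorem 1). The orders and stepsizes may be chosen with full knowledge of the problem.
- **No safe constant stepsize.** For every $\eta\in(0,1/L]$ there is a problem on which the error grows geometrically under every order. Under independent sampling, the same stepsize makes the expected error shrink geometrically (Corollary 2).
- **Matching exponents.** A sufficiently small stepsize reaches error $\varepsilon$ in $n(d/\varepsilon)^{O(\kappa^2)}$ epochs under every order (Theorem 4). For fixed $n$ and $d=5$, the worst-case complexity is therefore $(1/\varepsilon)^{\Theta(\kappa^2)}$. In the same setting, reaching $\ell_1$ distance $\delta\le\kappa^{-3}$ takes $(1/\delta)^{\Theta(\kappa)}$ epochs.

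## 2 Related Work

**Stochastic mirror descent.** Relative smoothness is due to Birnbaum et al. (2011), Bauschke et al. (2017) and Lu et al. (2018). With independent sampling, Dragomir et al. (2021) obtain linear convergence under interpolation for convex components. D'Orazio et al. (2021) allow constraints and non-convex components, and theirs is the result whose limits we study.

**Shuffling in Euclidean geometry.** Mishchenko et al. (2020) give general guarantees for random reshuffling, and Fan et al. (2023) give linear rates under interpolation. Li (2026) treats non-convex components with a strongly convex average. For smooth convex components, Liu (2026) shows that reshuffling is no worse than independent sampling in the worst case.

**Lower bounds for shuffling.** Safran & Shamir (2020), Rajput et al. (2020) and Cha et al. (2023) prove lower bounds driven by gradient noise. The last of these includes arbitrary orders and non-convex components. Kim et al. (2025) show that a fixed order can be very slow when there are fewer than about $\kappa$ epochs. De Sa (2020) gives interpolating convex quadratics on which reshuffling is slower than independent sampling.

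Our construction borrows two ideas from the shuffling literature. Motion within an epoch creates a second-order bias (Gürbüzbalaban et al., 2021; Smith et al., 2021), and hard instances can let the curvature depend on the sign of a coordinate (Rajput et al., 2020).

**Mirror descent with shuffled data.** Qiu et al. (2026) analyze reshuffled mirror descent under relative smoothness through a conditioning property of the mirror map. Vansover-Hager et al. (2026) exhibit a different exponential separation between mirror descent and gradient descent, in sensitivity to initialization. We know of no earlier exponential separation between sampling schemes under the assumptions considered here.

## 3 Background

We write $x(j)$ for the $j$th coordinate of $x$, $e_j$ for the $j$th vertex of $\Delta_d$, and $\Delta_d^\circ$ for the relative interior. The Bregman divergence of a function $g$ is
$$B_g(x;y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$
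For $\psi(x)=\sum_jx(j)\log x(j)$ it is the Kullback–Leibler divergence
$$B_\psi(x;y)=\sum_j\mathrm{kl}(x(j),y(j)),\qquad \mathrm{kl}(v,v')=v\log(v/v')-v+v'\ge0 .$$
Pinsker's inequality states that $B_\psi(x;y)\ge\frac12\|x-y\|_1^2$.

### 3.1 Relative smoothness and interpolation

**Definition 1.** Let $d\ge2$ and $0<\mu\le L$. The class $\mathcal F(n,d,\mu,L)$ consists of the problems (1) in which each $f_i$ is continuous on $\Delta_d$ and differentiable on $\Delta_d^\circ$, and the following hold for all $x\in\Delta_d$ and $y\in\Delta_d^\circ$:

- (A1) $|B_{f_i}(x;y)|\le LB_\psi(x;y)$ for every $i$;
- (A2) $B_f(x;y)\ge\mu B_\psi(x;y)$;
- (A3) one point $x_*$ minimizes every $f_i$ over $\Delta_d$.

We subtract constants so that $f_i(x_*)=0$. Condition (A3) is the constrained interpolation condition $\sigma^2_{\mathcal X}=0$ of D'Orazio et al. They assume only the upper half of (A1), so our examples also lie in their class.

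### 3.2 Exponentiated gradient with and without replacement

EG starts at $x_0=(1/d,\dots,1/d)$. A step on $f_i$ with stepsize $\eta$ maps $x$ to
$$x^+(j)\ \propto\ x(j)\exp(-\eta\,\partial_jf_i(x)).\tag{2}$$
For independent uniform indices and constant $\eta\le1/L$, Theorem 1 of D'Orazio et al. gives
$$\mathbb E\,B_\psi(x_*;x_t)\le(1-\mu\eta)^t\log d.\tag{3}$$

**Definition 2 (Shuffled EG).** A run of shuffled EG is a sequence of epochs. Each epoch has a stepsize $\eta\in(0,1/L]$ and applies (2) once to each of $f_1,\dots,f_n$, in some order. We write $x_t$ for the iterate after $t$ steps.

This covers random reshuffling, which draws a fresh uniform order in each epoch. It also covers cyclic and adaptively chosen orders. Some link between the stepsizes within an epoch is necessary, since random reshuffling with stepsizes $(\eta,0,\dots,0)$ reproduces independent sampling.

We use a coordinatewise form of the standard one-step inequality. Define
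$$T_i^x(y)=f_i(x)+\langle\nabla f_i(x),y-x\rangle,\qquad A_{ij}(x)=T_i^x(e_j),\qquad \lambda_j(x)=\log\frac1{x(j)} .$$
All proofs are in the appendices.

**Lemma 1.** For a problem in $\mathcal F(n,d,\mu,L)$ and $\eta\le1/L$, the step (2) satisfies
$$\lambda_j(x^+)\le\lambda_j(x)+\eta A_{ij}(x)-(1-\eta L)B_\psi(x^+;x)\tag{4}$$
for every $j$. Consequently,
$$B_\psi(x_*;x^+)\le B_\psi(x_*;x)-\eta B_{f_i}(x_*;x).\tag{5}$$

Inequality (5) is the one behind (3). Its last term can have either sign, and independence is what turns it into $-\eta B_f(x_*;x)$ on average.

## 4 Lower bounds without replacement

Let $C=11\cdot2^{11}$ and $c=1/(121\cdot2^{17})$. We have not optimized these constants.

### 4.1 Slow convergence and divergence

**Theorem 1.** Let $n\ge2$, $\kappa=L/\mu\ge Cn$ and $0<\varepsilon\le10^{-6}$, and put $N=(1/\varepsilon)^{c\kappa^2/n}$. There is a problem in $\mathcal F(n,5,\mu,L)$ on which every run of shuffled EG has the following properties.

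1. $B_\psi(x_*;x_t)>\varepsilon$ whenever at most $N$ of the epochs begun in the first $t$ steps have stepsize below $1/(\mu N^2)$. In particular, this holds throughout the first $\lfloor N\rfloor$ epochs.
2. If the stepsize is a constant $\eta\in[1/(\mu N^2),1/L]$, then $B_\psi(x_*;x_t)\ge c'\exp\big(\eta Lt/(88n)\big)$ for all $t\ge1/(4\mu\eta)$. Here $c'>0$ depends only on the problem.

Letting $\varepsilon$ tend to zero in the second part covers every constant stepsize allowed in (3).

**Corollary 2.** Let $n\ge2$, $\kappa\ge Cn$ and $\eta\in(0,1/L]$. On some problem in $\mathcal F(n,5,\mu,L)$, shuffled EG with stepsize $\eta$ has $B_\psi(x_*;x_t)\to\infty$ geometrically, for every sequence of orders.

The failure is also visible in distance and in function value.

**Corollary 3.** Let $n\ge2$, $\kappa\ge Cn$ and $0<\delta\le\kappa^{-3}$. On some problem in $\mathcal F(n,5,\mu,L)$, every run of shuffled EG satisfies
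$$\|x_t-x_*\|_1\ge\delta\qquad\text{and}\qquad f(x_t)-f(x_*)\ge\mu\delta^2/2$$
throughout the first $\lfloor(1/\delta)^{\kappa/C}\rfloor$ epochs.

### 4.2 The construction

Dividing the $f_i$ by $\mu$ and multiplying the stepsizes by $\mu$ leaves the iterates unchanged, so we take $\mu=1$. Write $x=(r,y,q,a,b)$ and $z=a-b$. The coordinates have the following roles.

- The sign of $z$ records which of the indices $1$ and $2$ has been used in the current epoch.
- While $y$ is large, it drives $r$ far below its optimal value, whatever the stepsize.
- Once $r$ is tiny, the used one of $f_1,f_2$ pushes it up and the unused one pushes it down. Independent sampling averages these forces. Shuffling only ever applies the downward one.
- The coordinate $q$ converges slowly enough to keep the error large until the error in $r$ takes over.

**Parameters.** Let $k=\kappa/11\ge2048n$ and $\Lambda\ge12$. Set
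$$p=e^{-\Lambda},\qquad N=e^{k\Lambda/1024},\qquad s=N^{-4},$$
$$x_*=(r_*,y_*,q_*,a_*,b_*)=\frac{(p/k,\ p,\ 1,\ 1/2,\ 1/2)}{2+p+p/k},\qquad\rho=\frac{r_*}2,\qquad\gamma=\frac{\rho^2}8 .$$

**Building blocks.** Let $D^2=(r-r_*)^2+(y-y_*)^2$, and define
$$J=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b},\qquad G=\mathrm{kl}(kr+y,\,p)\,\mathbf 1\{kr+y>p\},$$
$$H(r)=\mathrm{kl}(r,s^2)\,\mathbf 1\{r<s^2\},\qquad\chi=1-(1-D^2/\rho^2)_+^2 .$$
Let $\varphi$ be the odd function equal to $0$ on $[0,1]$, to $2(v-1)^2$ on $[1,\frac32]$, to $1-2(2-v)^2$ on $[\frac32,2]$, and to $1$ on $[2,\infty)$. It satisfies $0\le\varphi'\le2$, and $|\varphi''|\le4$ on each piece.

**Components.** Put
$$F=B_\psi(x;x_*)-J+G,\qquad U=-\gamma z\chi+k\,\varphi(z/s)H(r),$$
and define
$$f_1=F+nJ\mathbf 1\{z>0\}+U,\qquad f_2=F+nJ\mathbf 1\{z<0\}-U,\qquad f_i=F\quad(i\ge3).\tag{6}$$
Their average is $f=B_\psi(\cdot\,;x_*)+G$.

**Lemma 2.** Problem (6) belongs to $\mathcal F(n,5,1,11k)$.

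Call an epoch *short* if its stepsize is below $N^{-2}$, and *long* otherwise. Call $t$ *admissible* if at most $N$ short epochs begin in the first $t$ steps. Let $\tau_t$ be the sum of the stepsizes of those $t$ steps.

**Proposition 1.** For every run of shuffled EG on (6) and every admissible $t$:

- (a) $\|x_t-x_*\|_1\ge p/(6k)$;
- (b) $\|x_t-x_*\|_1\ge\frac1{10}\big(e^{-2\tau_t}\log2-p\big)$;
- (c) if $\tau_t\ge\frac14$, then $B_\psi(x_*;x_t)\ge\frac{p\Lambda}{384}\exp\big(\frac k{8n}(\tau_t-\frac14)\big)$.

Theorem 1 and Corollary 3 follow from two choices of $\Lambda$.

## 5 Convergence without replacement

### 5.1 Upper bounds for every order

**Theorem 4.** Consider a problem in $\mathcal F(n,d,\mu,L)$ and let $0<\varepsilon\le\frac12$. Run shuffled EG with any orders and a constant stepsize $\eta$ for $K=\lceil4\log R/(\mu\eta n)\rceil$ epochs, with $R$ as below.

1. If $R=d/\varepsilon$ and $\eta\le R^{-324\kappa^2}/(\mu n^2)$, then $B_\psi(x_*;x_{nK})\le\varepsilon$.
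2. If $R=\kappa d/\varepsilon$ and $\eta\le R^{-72\kappa}/(\mu n^2)$, then $\|x_{nK}-x_*\|_1\le\varepsilon$.

With the largest permitted stepsizes, $K$ is $n(d/\varepsilon)^{O(\kappa^2)}$ in the first case and $n(\kappa d/\varepsilon)^{O(\kappa)}$ in the second. No bound on the gradients or on the smallest coordinate of $x_*$ is needed. For fixed $n$ and $d=5$, these bounds match Theorem 1 and Corollary 3 up to constants in the exponents.

The two factors of $\kappa$ have separate causes. A coordinate with optimal value $p$ can be driven down to $p^{\Theta(\kappa)}$, which sets the scale of a safe stepsize. The logarithm of a trapped coordinate can then grow about $\kappa$ times faster than the other errors decay. As a result, coordinates as small as $p=\varepsilon^{\Theta(\kappa)}$ matter for the divergence, although they do not matter for the distance.

### 5.2 The role of non-convexity and of $n$

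Theorem 1 needs both non-convex components and some upper bound on $n$.

**Proposition 2.** Consider random reshuffling with constant $\eta\le1/L$ on a problem in $\mathcal F(n,d,\mu,L)$.

1. If every $f_i$ is convex, then $\mathbb E\,B_\psi(x_*;x_{nK})\le(1-\mu\eta)^K\log d$.
2. Without convexity, $\mathbb E\,B_\psi(x_*;x_t)\le(1-\mu\eta/2)^t\log d$ for $t\le n/(2\kappa)$.

By the second part, in fixed dimension the first epoch already passes through an accurate point once $n$ exceeds a constant times $\kappa^2\log(1/\varepsilon)$.

### 5.3 Comparison with related works

The table lists the number of steps needed for error $\varepsilon$ under interpolation, with non-convex components allowed. It takes $n\ge2$ fixed, $d=5$ and $\kappa\ge Cn$.

| Geometry | Sampling | Steps | Source |
|---|---|---|---|
| Entropy | independent | $O(\kappa\log(1/\varepsilon))$ | D'Orazio et al. (2021) |
| Euclidean, unconstrained | cyclic or reshuffled | $\tilde O(\kappa^{3/2})$ | Fan et al. (2023) |
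| Entropy | without replacement, any order | $(1/\varepsilon)^{\Theta(\kappa^2)}$ | Theorems 1 and 4 |

The second row hides logarithmic factors. The weak growth condition it requires follows from smoothness and a common global minimizer.

## 6 Conclusions and future work

Independence is essential to the linear rate of EG with non-convex components. Already with two functions, the worst-case number of shuffled steps is exponential in the number of independent steps that suffice.

Our lower bounds concern the iterates themselves, as (3) does, and they use the uniform starting point. They do not cover averaged outputs, or stepsizes that vary within an epoch, such as the mirror stochastic Polyak stepsize. When $n$ grows, a gap between the exponents $\kappa^2/n$ and $\kappa^2$ also remains.

## Appendix A: Proof of Lemma 1

The difference $A_{ij}(x)-\partial_jf_i(x)$ does not depend on $j$. Hence $x^+(j)=x(j)e^{-\eta A_{ij}(x)}/Z$ for some $Z>0$, that is,
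$$\lambda_j(x^+)=\lambda_j(x)+\eta A_{ij}(x)+\log Z .$$
Averaging with weights $x^+(j)$ gives $\log Z=-B_\psi(x^+;x)-\eta T_i^x(x^+)$. By (A1) and $f_i\ge0$, we have $T_i^x(x^+)\ge-LB_\psi(x^+;x)$. This proves (4).

For (5), average (4) with weights $x_*(j)$ and use $T_i^x(x_*)=-B_{f_i}(x_*;x)$. ∎

## Appendix B: Proofs for Section 4

Here $\mu=1$, and every stepsize satisfies $\eta\le1/(11k)$. Since $k\ge4096$ and $\Lambda\ge12$, we have $\log N-\Lambda\ge9k/1024\ge2\log k$. This and the definitions give
$$N\ge\frac{k^2}p,\qquad\frac p{6k}\le\rho\le\frac p{4k},\qquad\gamma\ge\frac{11}{N^2},\qquad s\le\gamma\le\rho,\qquad ks^2\le\frac{\rho^2}4.\tag{7}$$

### B.1 Proof of Lemma 2

*Strong convexity.* The function $G$ is convex and $f=B_\psi(\cdot\,;x_*)+G$, so (A2) holds with $\mu=1$.

*Interpolation.* Because $a_*=b_*$, the function $B_\psi(x;x_*)-J$ is the divergence of $(r,y,q,a+b)$ from $(r_*,y_*,q_*,a_*+b_*)$. Pinsker's inequality therefore gives $F\ge D^2/2$.

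Next, $\chi\le2D^2/\rho^2$ implies $|\gamma z\chi|\le D^2/4$. The second term of $U$ has absolute value at most $ks^2\le\rho^2/4$. It vanishes unless $r<s^2\le\rho$, and in that case $D\ge\rho$. Thus $|U|\le D^2/2$.

Since $J\ge0$, every $f_i$ is nonnegative. Every $f_i$ vanishes at $x_*$, because $z_*=0$ and $kr_*+y_*\le p$. This proves (A3).

*Smoothness.* Each block is continuous on $\Delta_5$, continuously differentiable on $\Delta_5^\circ$, and piecewise $C^2$ along segments there. For the terms with indicators of $z$, note that $J$ and $\nabla J$ vanish on $z=0$. It therefore suffices to bound second derivatives in a direction $h$ by
$$11k\|h\|_x^2,\qquad\text{where }\|h\|_x^2=\sum_j\frac{h(j)^2}{x(j)}=\nabla^2\psi(x)[h,h].$$
Integrating along segments and passing to the boundary then gives (A1).

Take $\|h\|_x=1$. Then $\|h\|_2\le1$, $|h_a-h_b|\le1$ and $|h_r|\le\sqrt r$. The second derivatives are bounded as follows.

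- The functions $J$ and $B_\psi(\cdot\,;x_*)-J$ are convex, and their second derivatives sum to $1$. So each lies in $[0,1]$.
- That of $G$ is at most $(kh_r+h_y)^2/(kr+y)\le kh_r^2/r+h_y^2/y\le k$.
- We have $\|\nabla\chi\|_2\le4/\rho$ and $\|\nabla^2\chi\|\le8/\rho^2$. So $\gamma z\chi$ contributes at most $\gamma(8/\rho+8/\rho^2)\le2$ in absolute value.
- We have $0\le H\le s^2$, $\sqrt r\,|H'|\le s$ and $0\le rH''\le1$. So $\varphi(z/s)H(r)$ contributes at most $4+4+1=9$ in absolute value.

The total is at most $1+n+k+2+9k\le11k$. ∎

### B.2 The iteration in logarithmic coordinates

Define
$$m=2\sqrt{ab},\qquad\theta=\tfrac12\log\frac ab,\qquad\ell=\log\frac mr,\qquad w=\log\frac my,\qquad u=\log\frac mq .$$
At $x_0$ we have $\theta=0$ and $\ell=w=u=\log2$. At every point $m\le1$, and
$$\frac1m=\cosh\theta+e^{-\ell}+e^{-w}+e^{-u},\qquad z=m\sinh\theta=(a+b)\tanh\theta.\tag{8}$$
In particular, $z$ has the sign of $\theta$ and $m|\theta|\le|z|\le|\theta|$.

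Consider a step on $f_i$. Let $\sigma$ be $1$ if $i=1$, $-1$ if $i=2$, and $0$ otherwise. Let $I=\mathbf 1\{\sigma\theta>0\}$. Then
$$f_i=B_\psi(\cdot\,;x_*)+G+(nI-1)J+\sigma U .$$
By (2), the step changes $\theta$ by $-\frac\eta2(\partial_a-\partial_b)f_i$. It changes $\ell$ by $\eta\big(\partial_r-\frac12\partial_a-\frac12\partial_b\big)f_i$, and similarly for $w$ and $u$. We also have
$$\tfrac12(\partial_a-\partial_b)J=\theta,\qquad\tfrac12(\partial_a+\partial_b)J=-\log\cosh\theta,\qquad(\partial_a+\partial_b)U=0 .$$

If $D\ge\rho$, then $\chi=1$ and $\nabla\chi=0$, so the step reads
$$\begin{aligned}
\theta^+&=(1-\eta nI)\theta+\sigma\eta\gamma-\sigma\eta k\,\varphi'(z/s)H(r)/s,\\
\ell^+&=(1-\eta)\ell+\eta\big(\Lambda+\log k+kV+P+\xi\big),\\
w^+&=(1-\eta)w+\eta\big(\Lambda+V+\xi\big),\\
u^+&=(1-\eta)u+\eta\xi .
\end{aligned}\tag{9}$$
Here, with $\log_+=\max\{\log,0\}$,
$$V=\log_+\frac{kr+y}p,\qquad P=-\sigma k\,\varphi(z/s)\log_+\frac{s^2}r,\qquad\xi=(nI-1)\log\cosh\theta .$$

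In each epoch, call the earlier of the steps on $f_1$ and $f_2$ the *opening* step, and the later one the *closing* step.

**Lemma 3.** Let $t$ be admissible and suppose that $D\ge\rho$ at $x_0,\dots,x_{t-1}$. Then every $x_{t'}$ with $t'\le t$ satisfies
$$|\theta|\le2\gamma,\qquad\ell\ge0,\qquad w\ge0,\qquad u\ge e^{-2\tau_{t'}}\log2-\gamma,\qquad m\ge\tfrac15 .$$
In each of the first $t$ steps, $|\xi|\le\gamma$ and $P\ge0$. If such a step closes a long epoch, then $P=k\log_+(s^2/r)$.

*Proof.* We use induction on the steps, with one additional claim. Except between an opening step and its closing step,
$$|\theta|\le2ksj/N^2,$$
where $j$ counts the short epochs closed so far. Since $j\le N$, this bound is at most $s$. All claims hold at $x_0$.

We first treat $\theta$ and $P$. A step with $i\ge3$ leaves $\theta$ unchanged and has $P=0$.

An opening step with sign $\sigma$ starts from a value $\theta$ with $|z|\le|\theta|\le s$. There $\varphi=\varphi'=0$, so $P=0$, and the step produces
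$$\theta'=(1-\eta nI)\theta+\sigma\eta\gamma .$$
Hence $|\theta'|\le2\gamma$ and $\sigma\theta'\ge\eta\gamma-s$.

The closing step has sign $-\sigma$ and starts from $\theta'$. There $\sigma z\ge-s$, so $\sigma\varphi(z/s)\ge0$ and $P\ge0$. With $I'=\mathbf 1\{\sigma\theta'<0\}$, the step produces
$$\theta''=\big[(1-\eta nI')\theta'-\sigma\eta\gamma\big]+\sigma\eta k\,\varphi'(z/s)H(r)/s .$$
If $I'=0$, the bracket equals $(1-\eta nI)\theta$. If $I'=1$, then $\sigma\theta<0$ and $I=0$, and $\sigma$ times the bracket lies in $[\sigma\theta,0]$. In both cases the bracket has absolute value at most $|\theta|$.

In a short epoch, the remaining term has absolute value at most $2\eta ks\le2ks/N^2$. In a long epoch, (7) gives $\eta\gamma\ge11s$. Then $\sigma\theta'\ge10s$, and $m\ge\frac15$ gives $\sigma z\ge2s$. So the remaining term vanishes and $\sigma\varphi(z/s)=1$. This proves the claims about $\theta$ and $P$.

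In every step, $|\xi|\le n\theta^2/2\le2n\gamma^2\le\gamma$. Therefore (9) gives
$$\ell^+\ge(1-\eta)\ell,\qquad w^+\ge(1-\eta)w,\qquad u^++\gamma\ge(1-\eta)(u+\gamma).$$
Since $1-\eta\ge e^{-2\eta}$, the bounds on $\ell$, $w$ and $u$ follow. Finally, (8) gives $1/m\le\cosh(2\gamma)+2+e^\gamma\le5$. ∎

### B.3 Proof of Proposition 1

We show by induction on admissible $t$ that $D\ge\rho$ at $x_t$. Assume this at all earlier iterates, so that (9) and Lemma 3 apply to the first $t$ steps. Put $\bar\ell=k\Lambda/32$.

**Phase 1: before $\ell$ first reaches $\bar\ell$.** We claim that $w\le1+8\ell/k$ throughout this phase. This holds at $x_0$. If it holds at a point with $\ell<\bar\ell$, then $w\le1+\Lambda/4$, and
$$V\ge\log\frac yp=\log m-w+\Lambda\ge\frac{3\Lambda}4-3\ge\frac\Lambda2.\tag{10}$$
A step from this point therefore satisfies
$$\ell^+-\ell\ge\eta(kV-\ell)\ge\frac{\eta kV}2,\qquad w^+-w\le\eta(\Lambda+V+\gamma)\le4\eta V,$$
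which preserves the claim.

By (10), $y\ge2p$ in this phase, so $D\ge y-y_*\ge\rho$. Each step also increases $\ell$ by at least $\eta k\Lambda/4$, so $\tau\le\frac18$ at every iterate of the phase.

If $x_t$ is still in Phase 1, the induction step is complete. Otherwise, let $t_1\le t$ be the first time with $\ell\ge\bar\ell$. Then $\tau_{t_1}\le\frac18+\frac1{11k}\le\frac14$.

**Phase 2: from $t_1$ on.** We claim that for $t_1\le t'\le t$,
$$\ell_{t'}\ge\frac{\bar\ell}2\exp\Big(\frac k{8n}(\tau_{t'}-\tau_{t_1})\Big).\tag{11}$$
Suppose this holds at all times in $[t_1,t')$, so that $\ell\ge\bar\ell/2$ at those times.

Every step multiplies $\ell$ by at least $e^{-2\eta}$. We have $\log(1/r)\ge\ell$ and $\log(1/s^2)=\bar\ell/4$, so the closing step of a long epoch has
$$P\ge k(\ell-\bar\ell/4)\ge k\ell/2 .$$
That step multiplies $\ell$ by at least $1-\eta+\eta k/2\ge e^{\eta k/4}$. Hence a complete long epoch, which adds $n\eta$ to $\tau$, multiplies $\ell$ by at least
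$$e^{\eta k/4-2\eta n}\ge e^{\eta k/8}.$$

The other steps between $t_1$ and $t'$ lie in short epochs or in at most two incomplete epochs. Their stepsizes sum to some $\tau'\le n/N+2n/(11k)\le n/k$. Thus
$$\log\frac{\ell_{t'}}{\bar\ell}\ \ge\ \frac k{8n}(\tau_{t'}-\tau_{t_1}-\tau')-2\tau'\ \ge\ \frac k{8n}(\tau_{t'}-\tau_{t_1})-\frac14 .$$
This proves (11). In particular, $r_t\le e^{-\bar\ell/2}=s^4\le\rho$, so $D\ge\rho$ at $x_t$. The induction is complete.

**Conclusions.** Part (a) follows from $\|x_t-x_*\|_1\ge D\ge\rho$ and (7).

For (b), put $v=e^{-2\tau_t}\log2-p$. We may assume $v>0$. Lemma 3 gives $u_t\ge v$, and $v\le1$. Since $a_*+b_*-q_*=0$,
$$\|x_t-x_*\|_1\ge a_t+b_t-q_t\ge m_t(1-e^{-u_t})\ge v/10 .$$

For (c), the condition $\tau_t\ge\frac14$ places $x_t$ in Phase 2. There $\log(e/r_*)\le\log N\le\ell_t/2$, so
$$B_\psi(x_*;x_t)\ge\mathrm{kl}(r_*,r_t)\ge r_*\big(\ell_t-\log(e/r_*)\big)\ge r_*\ell_t/2 .$$
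Now use (11), $\tau_{t_1}\le\frac14$ and $r_*\ge p/(3k)$. ∎

### B.4 Proof of Theorem 1 and its corollaries

For Theorem 1, choose
$$\Lambda=\frac k{128n}\log\frac1\varepsilon\ \ge\ 16\log\frac1\varepsilon\ \ge\ 200 .$$
Then $N=(1/\varepsilon)^{c\kappa^2/n}$ and $p\le\varepsilon^{16}$. Let $t$ be admissible, and put $\tau_*=\frac18\log(1/\varepsilon)\ge\frac12$.

If $\tau_t\le\tau_*$, Proposition 1(b) gives $\|x_t-x_*\|_1\ge\varepsilon^{1/4}/20$. Pinsker's inequality then gives $B_\psi(x_*;x_t)\ge\sqrt\varepsilon/800>\varepsilon$.

If $\tau_t>\tau_*$, then $\frac k{8n}(\tau_t-\frac14)\ge\frac{k\tau_*}{16n}=\Lambda$. Proposition 1(c) then gives $B_\psi(x_*;x_t)\ge\Lambda/384>\varepsilon$. This proves the first part.

In the second part there are no short epochs, so every $t$ is admissible. In the original scaling $\tau_t=\mu\eta t$, and the claim is Proposition 1(c).

Corollary 2 follows by taking $\varepsilon$ small enough that $1/(\mu N^2)\le\eta$.

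For Corollary 3, choose instead $\Lambda=\frac12\log(1/\delta)\ge12$. Then $N=(1/\delta)^{\kappa/C}$, and Proposition 1(a) gives $\|x_t-x_*\|_1\ge\sqrt\delta/\kappa\ge\delta$. The bound on the function value follows from $f\ge\mu B_\psi(\cdot\,;x_*)$ and Pinsker's inequality. ∎

## Appendix C: Proofs for Section 5

We again take $\mu=1$, so $L=\kappa\ge1$.

The minimizer lies in $\Delta_d^\circ$. Indeed, $f-\psi$ is finite and convex on $\Delta_d$, while $\psi$ has slope $-\infty$ from any boundary point towards $x_0$. Consequently $T_i^{x_*}=0$ on $\Delta_d$, and (A1) gives
$$0\le f_i(y)\le\kappa B_\psi(y;x_*).\tag{12}$$

Write $\lambda_j^*=\lambda_j(x_*)$ and $\bar A_j=\frac1n\sum_iA_{ij}$. Since $B_\psi(e_j;x)=\lambda_j(x)$, conditions (A1) and (A2) together with (12) give
$$|A_{ij}(x)|\le\kappa\big(\lambda_j(x)+\lambda_j^*\big),\tag{13}$$
$$\sum_jy(j)\bar A_j(x)\le\kappa B_\psi(y;x_*)-B_\psi(y;x)\qquad\text{for all }y\in\Delta_d.\tag{14}$$
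By (4) and (13), one step multiplies $\lambda_j+\lambda_j^*$ by at most $1+\eta\kappa$.

### C.1 Two lemmas on a single coordinate

**Lemma 4.** Let $x,x'\in\Delta_d^\circ$ and $\delta=B_\psi(x';x)^{1/2}$. If $x(j)$, $x'(j)$ and $x_*(j)$ are all at least $\beta>0$, then
$$|A_{ij}(x')-A_{ij}(x)|\le5\kappa\delta/\beta .$$

*Proof.* The case $\delta=0$ is trivial. If $\delta\ge1$, use (13), which bounds both terms by $2\kappa/\beta$.

Let $0<\delta<1$. The affine function $E=T_i^x-T_i^{x'}$ satisfies, by (A1),
$$|E(y)|\le\kappa B_\psi(y;x)+\kappa B_\psi(y;x').$$
In particular, $|E(x')|\le\kappa\delta^2$.

Take $y=(1-\delta)x'+\delta e_j$. The inequality $\log v\le v-1$ gives
$$B_\psi(y;x')\le\sum_l\frac{(y(l)-x'(l))^2}{x'(l)}\le\frac{\delta^2}\beta .$$
Pinsker's inequality gives $|x'(j)-x(j)|\le\delta$, so $\log(x'(j)/x(j))\le\delta/\beta$. Therefore
$$B_\psi(y;x)=B_\psi(y;x')+(1-\delta)\delta^2+\delta\log\frac{x'(j)}{x(j)}\le\frac{3\delta^2}\beta .$$
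It follows that $\delta|E(e_j)|\le|E(y)|+|E(x')|\le5\kappa\delta^2/\beta$. ∎

**Lemma 5.** Let $0<\alpha\le1/(2d)$, and run shuffled EG with a constant stepsize $\eta\le\alpha^{18\kappa}/n^2$. If $x_*(j)\ge\alpha$, then every epoch, with first point $x$ and last point $x'$, satisfies
$$\lambda_j(x')\le\lambda_j(x)+\eta n\big(\bar A_j(x)+\alpha\big).\tag{15}$$

*Proof.* Put $Q=\kappa\log(1/\alpha)+1$ and $\beta=e^{-4Q}$. Since $\alpha\le\frac14$, $13e^8\le4^8$ and $\kappa^2\le4^\kappa$, the stepsize satisfies
$$\eta\le\frac{\alpha\beta^2}{13n^2\kappa^2}.$$
In particular, $\eta n\kappa\le\frac12$.

We prove (15) together with the claim that $\lambda_j\le Q$ at the start of every epoch. The claim holds initially because $\log d\le Q$.

Suppose an epoch starts with $\lambda_j\le Q$. During it, $\lambda_j+\lambda_j^*$ at most doubles and so stays below $4Q$. Hence Lemma 4 applies, with this $\beta$, to every step of the epoch.

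Let $\delta_l^2$ be the value of $B_\psi(x^+;x)$ at the $l$th step. Then each $A_{ij}$ stays within $(5\kappa/\beta)\sum_l\delta_l$ of its value at the start of the epoch. Each index is used exactly once, so summing (4) gives
$$\lambda_j(x')-\lambda_j(x)-\eta n\bar A_j(x)\ \le\ \sum_{l=1}^n\Big(\frac{5\eta n\kappa}\beta\delta_l-\frac{\delta_l^2}2\Big)\ \le\ \frac{13\eta^2n^3\kappa^2}{\beta^2}\ \le\ \eta n\alpha .$$
This is (15).

Finally, (14) with $y=e_j$ gives $\bar A_j(x)\le\kappa\lambda_j^*-\lambda_j(x)$. Therefore
$$\lambda_j(x')\le(1-\eta n)\lambda_j(x)+\eta n(\kappa\lambda_j^*+\alpha)\le Q .\qquad∎$$

### C.2 Proof of Theorem 4

In both parts $R\ge4$ and $4\log R\le\eta nK\le5\log R$.

**Part 1.** Take $\alpha=R^{-18\kappa}$, so that Lemma 5 applies to every coordinate with $x_*(j)\ge\alpha$.

For the other coordinates we use the per-step growth bound. Throughout the run,
$$\lambda_j+\lambda_j^*\le R^{5\kappa}\log\frac d{x_*(j)} .$$
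By (4) and (13), inequality (15) then holds for these coordinates with $\alpha$ replaced by $2\kappa R^{5\kappa}\log(d/x_*(j))$. Since $\log v\le\sqrt v$, their weighted contribution is
$$2\kappa R^{5\kappa}\sum_{j:\,x_*(j)<\alpha}x_*(j)\log\frac d{x_*(j)}\ \le\ 2\kappa R^{5\kappa}d^{3/2}\sqrt\alpha\ \le\ \frac\varepsilon4 .$$
The last step uses $8\le R^{3/2}$, $d^{3/2}/\varepsilon\le R^{3/2}$ and $\kappa\le R^\kappa$.

We also have $\alpha\le\varepsilon/4$. Summing over all coordinates with weights $x_*(j)$, and using (14) with $y=x_*$, gives for each epoch
$$B_\psi(x_*;x')\le(1-\eta n)B_\psi(x_*;x)+\eta n\varepsilon/2 .$$
After $K$ epochs the divergence is at most $R^{-4}\log d+\varepsilon/2\le\varepsilon$.

**Part 2.** Take $\alpha=R^{-4}$. Form $\tilde x$ from $x_*$ by setting the coordinates below $\alpha$ to zero and renormalizing. The removed mass is at most $d\alpha\le\frac12$, so
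$$\|\tilde x-x_*\|_1\le2d\alpha\le\varepsilon/2,\qquad B_\psi(\tilde x;x_*)\le2d\alpha .$$
Summing (15) with weights $\tilde x(j)$, and using (14) with $y=\tilde x$, gives
$$B_\psi(\tilde x;x')\le(1-\eta n)B_\psi(\tilde x;x)+3\eta n\kappa d\alpha .$$
After $K$ epochs,
$$B_\psi(\tilde x;x_{nK})\le\alpha\log d+3\kappa d\alpha\le4\varepsilon/R^3\le\varepsilon^2/8 .$$
Pinsker's inequality gives $\|\tilde x-x_{nK}\|_1\le\varepsilon/2$, and the triangle inequality completes the proof. ∎

### C.3 Proof of Proposition 2

If every $f_i$ is convex, (5) shows that no step increases $B_\psi(x_*;\cdot)$. The first index of each epoch is uniform and independent of the past. By (5) and (A2), that step contracts the divergence by $1-\eta$ in expectation.

For the second part, suppose that $t<n/(2\kappa)$ steps have been taken. The next index is uniform over the $n-t$ unused ones. By (A1) and (A2),
$$\sum_{i\text{ unused}}B_{f_i}(x_*;x_t)\ge(n-t\kappa)B_\psi(x_*;x_t)\ge\frac n2B_\psi(x_*;x_t).$$
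By (5), the next step contracts the divergence by $1-\eta/2$ in expectation. ∎
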